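# Two Raters Are Enough: Certifying Rater Equivalence Beyond the Available Panel

Claude

*Autonomous unpublished manuscript*

## Abstract

The *rater equivalence* of a classifier is the size of the smallest human panel whose optimally combined labels score as well as the classifier does. With $k$ labels per item, the existing procedure measures it only up to $k-1$. We remove this ceiling. For any classifier whose outputs have a density, two labels per item certify arbitrarily large rater equivalence under cross-entropy, with no assumption on the distribution of rater response states. If the outputs also stay away from zero, a bounded number of labels determines any large rater equivalence to within a factor approaching $3.383\ldots$, the square of the tribonacci constant, or $2$ for binary labels. Over all label sets the factor $3.383\ldots$ is optimal, and it remains optimal with $o(\sqrt m)$ labels per item, where $m$ is the rater equivalence. Finally, we show that certifying superiority to $m$ raters takes $\Theta(m+m^2/k^2)$ items.

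## 1. Introduction

An examination board has an archive of essays, each marked pass or fail by two examiners. A vendor offers a model that predicts the probability that an examiner will pass an essay, and says that it is more informative than a panel of twenty examiners. The board would like to check this against its archive.

Resnick, Kong, Schoeneberck and Weninger (2021) made the vendor's statement precise: the model's *rater equivalence* should exceed twenty. They also showed that the panel's labels must be combined optimally, since a weak combiner flatters the model. Their procedure holds out one label and forms panels from the rest, so the archive supports a comparison with one examiner at most. They considered extrapolating to larger panels, and set the idea aside because it seemed to require a parametric model of how opinion is distributed across items.

The difficulty is that a panel's quality depends on that distribution. If items fall into tight clusters, a small panel can identify the cluster and then predict almost perfectly. Two labels per item reveal only two moments of the distribution, which cannot rule out clusters.

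We show that the classifier itself can rule them out. Two labels measure how far the classifier's outputs are from the true label probabilities. If that distance is small and the outputs are spread out, then the true probabilities are spread out too, and no combiner can do much better than averaging. A more accurate classifier excludes finer clusters, at just the scale needed to compare it with a larger panel.

For binary labels the resulting rule is simple. Give an item the value $1/p$ if both raters chose a label to which the classifier assigned probability $p$, and $0$ if they disagreed. If the mean value is $1+x$, the rater equivalence is at least $(1-o(1))/(2x)$ as $x\to0$.

Our contributions are:

- A closed-form certificate, using two labels per item, that a classifier beats every combiner of $m$ labels (Section 4.1).
- Proof that a bounded number of labels determines large rater equivalences to within a universal factor (Section 4.2).
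- A construction showing that this factor is exact, even with $o(\sqrt m)$ labels per item (Section 4.3).
- A finite-sample test that uses the optimal order of items (Section 5).

## 2. Related Work

### 2.1 Human-Equivalent Sample Sizes

Erev et al. (2007) express a model's accuracy as an equivalent number of observations. Amin et al. (2026) and Li, Yu and Li (2026) make related comparisons for language models, the latter with 100 human labels per item. Comparisons with a panel's *average* extend easily to any panel size, but they give no lower bound on equivalence to an optimally combined panel. Xu, Walder and Xu (2023) certify that a classifier beats an average annotator when there is an objective ground truth.

### 2.2 What Repeated Labels Reveal

One label per item cannot establish that predictions are close to the true probabilities (Barber, 2020). Johnson et al. (2024) showed that pairs of labels can, and our statistic $x$ is a version of theirs. Ahdritz et al. (2025) use $k$ labels and polynomial approximation to estimate the raters' entropy, an idea we use in Theorem 5(c). These results control the classifier's side of the comparison. Our subject is the side of the unobserved panel.

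In binomial mixtures, $k$ trials identify only $k$ moments. This limits recovery of the mixing distribution (Vinayak et al., 2019) and of the Bayes rule (Li and Yang, 2026).

### 2.3 Lower Bounds on Bayes Risk

Classical bounds assume a smooth prior (Clarke and Barron, 1990; Gill and Levit, 1995), which here could not be checked. We need bounds for every prior that is close to a smooth one in transport distance.

The local form of this problem turns out to be Witsenhausen's (1968) control problem, in the transport formulation of Wu and Verdú (2011). See Grover, Wagner and Sahai (2015) for lower bounds, and Lu and Li (2026) for the optimality of linear strategies. Our extremal example adapts the dirty-paper strategy of Costa (1983) and Grover and Sahai (2010). Choudhuri and Mitra (2012) reported that this strategy is optimal in high dimension. We therefore claim no priority for Lemma 10(a), though we prove it directly.

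## 3. Modeling Classifiers and Benchmark Panels

We use the subjective utility model of Resnick et al., with cross-entropy in natural logarithms. There are $d+1$ labels. Let $\Delta$ be the simplex of label distributions, $\Delta^\circ$ its interior, and $\Delta_\beta$ the subset where every probability is at least $\beta>0$.

A *population* is a joint distribution of a classifier output $C\in\Delta^\circ$ and a rater response state $S\in\Delta$. Given $(C,S)$, the labels $Y_1,Y_2,\ldots$ are i.i.d. draws from $S$. The law of $C$ is the *output distribution* $\nu$. Sampling from $\nu$ needs no human labels, so we treat it as known. Nothing is assumed about the law of $S$ given $C$.

Write $\chi^2(s\|c)=\sum_\ell (s_\ell-c_\ell)^2/c_\ell$. We use the standard inequalities

$$\tfrac12\|s-c\|_2^2\le \mathrm{KL}(s\|c)\le\log\bigl(1+\chi^2(s\|c)\bigr)\le\chi^2(s\|c).\tag{1}$$

Every predictor's cross-entropy is the mean entropy of $S$ plus an excess, so it is enough to compare excesses.

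**Definition 1 (Rater Equivalence).** The excess losses of the classifier and of the best $m$-rater panel are

$$\varepsilon=\mathbb E\,\mathrm{KL}(S\|C),\qquad D(m)=\inf_q\mathbb E\,\mathrm{KL}\bigl(S\,\|\,q(Y_{1:m})\bigr),$$

where $q$ ranges over all combiners. Interpolate $D$ linearly and set $\mathrm{REQ}=\min\{t\ge0:D(t)\le\varepsilon\}$, or $\infty$ if there is no such $t$.

This is rater equivalence for the calibrated combiner of Resnick et al. Since $D$ is nonincreasing, $\mathrm{REQ}>m$ exactly when $D(m)>\varepsilon$. Braess and Sauer (2004) showed that the minimax KL risk of estimating a point of $\Delta$ from $m$ draws is $(1+o(1))d/(2m)$. Hence, uniformly over populations,

$$D(m)\le(1+o(1))\frac d{2m}.\tag{2}$$

**Definition 2 (Excess Agreement).** The excess agreement is

$$x=\mathbb E\left[\frac{\mathbf 1\{Y_1=Y_2\}}{C_{Y_1}}\right]-1 .$$

Conditioning on $(C,S)$ shows that $x=\mathbb E\,\chi^2(S\|C)\ge\varepsilon$.

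## 4. Panels Larger Than the Data: Theory

### 4.1 One Label Fails, Two Labels Work

**Claim 3 (One Label Fails).** Every law of $(C,Y_1)$ arises from a population with $\mathrm{REQ}\le1$.

*Proof.* Let $S$ be the point mass at $Y_1$. Then $D(1)=0$. ∎

Even with two labels, some spread in $\nu$ is needed. A constant classifier has rater equivalence zero however small $x$ is. To measure spread, let $F(c,c')=(\sum_\ell\sqrt{c_\ell c'_\ell})^2$ and

$$\theta_m(\nu)=\sup\ \mathbb E\bigl[(1-F(C,C'))\,F(C,C')^m\bigr],$$

where the supremum is over couplings of $\nu$ with itself. For example, if a fraction $f$ of the outputs can be paired at $F=m/(m+1)$, then $\theta_m\ge f/(e(m+1))$.

**Claim 4 (A Closed-Form Certificate).** For every population and every integer $m\ge1$, if $16x<\theta_m(\nu)$ then $\mathrm{REQ}>m$.

*Proof.* We apply Le Cam's two-point method to items paired by their classifier outputs. The angle $\alpha=\arccos\sqrt F$ is a metric on $\Delta$. By Jensen's inequality, $\mathrm{KL}\ge-2\log\cos\alpha\ge\alpha^2$.

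Put $\varphi(\alpha)=\sin\alpha\cos^m\alpha$, so that $\varphi^2=(1-F)F^m$. With $t=\cos\alpha$, its derivative is $t^{m+1}-m(1-t^2)t^{m-1}$. Both terms lie in $[0,1]$, because $mt^{m-1}\le\sum_{j=0}^{m-1}t^{2j}$. So $\varphi$ is 1-Lipschitz.

Fix a combiner $q$, and let $r(s)$ be its excess loss at state $s$. Suppose states $s,s'$ at angle $\alpha$ give the label sequence $y$ probabilities $p_y,p'_y$. The triangle inequality and two uses of Cauchy–Schwarz give

$$r(s)+r(s')\ge\sum_y\bigl[p_y\,\alpha(s,q(y))^2+p'_y\,\alpha(s',q(y))^2\bigr]\ge\alpha^2\sum_y\frac{p_yp'_y}{p_y+p'_y}\ge\frac{\alpha^2}2\Bigl(\sum_y\sqrt{p_yp'_y}\Bigr)^2 .$$

The last sum is $\cos^m\alpha$, so the right side is at least $\varphi(\alpha)^2/2$.

Take any coupling $(C,C')$, and attach states $S,S'$ from their conditional laws. Then $4D(m)\ge\mathbb E\,\varphi(\alpha(S,S'))^2$. Since $\mathbb E\,\alpha(S,C)^2\le\varepsilon$, Minkowski's inequality yields

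$$2\sqrt{D(m)}\ge\sqrt{\theta_m(\nu)}-2\sqrt\varepsilon .$$

If $\theta_m(\nu)>16x\ge16\varepsilon$, then $D(m)>\varepsilon$. ∎

### 4.2 Rater Equivalence to Within a Universal Factor

Claim 4 loses a constant and a factor of $d$. Our main theorem recovers both. Let $u_0=0.5436\ldots$ be the real root of $u^3+u^2+u=1$, and put

$$\gamma=u_0^2=0.2955\ldots,\qquad g_1=\tfrac12,\qquad g_d=\gamma\quad(d\ge2).$$

Then $1/\gamma\approx3.383$ is the square of the tribonacci constant.

**Theorem 5 (Few Labels Measure Any Large Rater Equivalence).** Let $\nu$ have a density on $\Delta$. The following hold for all populations with output distribution $\nu$, with $o(1)$ terms that are uniform over those populations.

(a) As $x\to0$,
$$\mathrm{REQ}\ge(g_d-o(1))\,\frac dx .$$

(b) As $\varepsilon\to0$,
$$(g_d-o(1))\frac d{2\varepsilon}\le\mathrm{REQ}\le(1+o(1))\frac d{2\varepsilon}.$$

(c) Suppose that $\nu$ is supported on $\Delta_\beta$. Then $\mathrm{REQ}\le(1+o(1))\,d/(\beta x)$, so two labels determine $\mathrm{REQ}$ to within a constant factor. Moreover, for every $\eta>0$ there are $k=k(\beta,\eta)$ and a bounded statistic of $(C,Y_{1:k})$ whose mean lies in $[\varepsilon,(1+\eta)\varepsilon]$. That mean determines $\mathrm{REQ}$ to within a factor of $(1+\eta+o(1))/g_d$.

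*Proof sketch.* Magnify the simplex by $\sqrt m$ around a typical output. There $\nu$ looks flat, and $m$ labels look like one Gaussian observation of the state. A population can help the panel by moving states into clusters, but the squared distance moved shows up in $x$ and $\varepsilon$. We bound how much help a given movement can buy. Full details appear in Appendices A and B. □

### 4.3 More Labels Do Not Help

One might expect the interval in Theorem 5(c) to keep shrinking as labels are added. In the worst case it does not shrink until their number is of order $\sqrt{\mathrm{REQ}}$.

**Theorem 6 (The Factor Is Exact).** For every $\eta>0$ and all sufficiently large $d$, there is a $\nu$ with a density, supported on some $\Delta_\beta$, with the following property. Let $2\le k_m=o(\sqrt m)$. For all large $m$ there are populations $P,P'$ with output distribution $\nu$ such that:

- the law of $(C,Y_{1:k_m})$ is the same in both;
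- in both, $\mathbb E[S\mid C]=C$ and $x\le(\gamma+\eta)d/m$;
- $\mathrm{REQ}(P)\le m$, while $\mathrm{REQ}(P')\ge m/(\gamma+\eta)$.

*Proof sketch.* In $P$, each state is pulled part of the way from $C$ toward a nearby point of a random code. The code is just sparse enough for $m$ raters to decode. In $P'$, almost all states equal $C$, and a few are displaced much farther. Rare displacements in both populations make the first $k_m$ conditional moments agree exactly. See Appendix C. □

Thus $\gamma$ is the best constant in Theorem 5(a) that holds for all label sets. No method using $o(\sqrt m)$ labels per item improves on the factor $1/\gamma$, even with infinitely many items and a calibrated classifier.

For binary labels, the constant $1/2$ in Theorem 5(a) is also the best possible. Let the predicted probability of a positive label be uniform on $[\beta,2\beta]$. On a small random fraction of items let all raters answer negatively, and otherwise let $S=C$. Then $\varepsilon\ge(1-2\beta)x$, so (2) gives $\mathrm{REQ}\le(1+o(1))/(2(1-2\beta)x)$, and $\beta$ is arbitrary.

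The scale $\sqrt m$ in Theorem 6 is right up to a logarithmic factor.

**Claim 7 (The Ambiguity Ends Near $\sqrt m$).** For each $d$ there is a constant $A$ such that, for large $m$ and $k\ge A\sqrt{m\log m}$, the law of $(C,Y_{1:k})$ determines $D(m)-\varepsilon$ to within $m^{-2}$.

By contrast, the two values of $D(m)-\varepsilon$ in the construction for Theorem 6 differ by order $1/m$. The proof is in Appendix C.

## 5. Panels Larger Than the Data: Practice

Call $t>0$ a *valid threshold* for $m$ if every population with output distribution $\nu$ and $x<t$ has $\mathrm{REQ}>m$. Claim 4 gives the valid threshold $\theta_m(\nu)/16$. When $\nu$ has a density, Theorem 5 gives $(g_d-o(1))d/m$.

Given $n$ items with $k\ge2$ labels each, let $\hat x$ be the average of $\mathbf 1\{Y_i=Y_j\}/C_{Y_i}-1$ over all items and all pairs $i<j$ of their labels.

**Claim 8 (Optimal Number of Items).** Let $\nu$ be supported on $\Delta_\beta$.

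(a) Let $t$ be a valid threshold, let $0<\eta<1/2$, and certify $\mathrm{REQ}>m$ when $\hat x\le(1-\eta)t$. Suppose that
$$n\ge\frac1{\eta^2\delta}\left(\frac2{\beta t}+\frac4{k^2\beta^2t^2}\right).$$
Then a false certificate has probability at most $\delta$. If $x\le(1-2\eta)t$, the test certifies with probability at least $1-\delta$.

(b) Suppose a test certifies with probability at most $1/3$ whenever $\mathrm{REQ}\le m$, and with probability at least $2/3$ when $S=C$. For large $m$, it needs $n\ge a(m+m^2/k^2)$, where $a>0$ depends only on $d$ and $\beta$.

The proof is in Appendix D. When $\nu$ has a density the bounds match, so $\Theta(m+m^2/k^2)$ items are necessary and sufficient.

**Remark 9 (Unknown Output Distribution).** The closed-form threshold can be computed from $n'$ unlabeled items. Let $\hat\theta$ be the maximum, over permutations $\sigma$, of the average of $(1-F)F^m$ on the pairs $(C_i,C_{\sigma(i)})$. This is an assignment problem. A uniformly random index gives a coupling of $\nu$ with itself, so $\mathbb E\hat\theta\le\theta_m(\nu)$. Changing one item changes $\hat\theta$ by at most $2/(n'(m+1))$. By McDiarmid's inequality, with probability at least $1-\delta$,
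$$\theta_m(\nu)\ge\hat\theta-\frac{1}{m+1}\sqrt{\frac{2\log(1/\delta)}{n'}} .$$

## 6. Discussion

### 6.1 Limitations

The sharp constants are asymptotic, and we give no rate for the $o(1)$ terms. Claim 4 holds for every $m$ but is conservative. For the small equivalences in the case studies of Resnick et al., direct measurement remains preferable.

Theorem 6 uses large label sets. The best factor for a fixed label set is open; for binary labels it is at most $2$. Our results concern cross-entropy, and they inherit the assumption that an item's labels are independent draws from one response state.

### 6.2 Summary and Takeaways

- **The number of labels per item does not cap rater equivalence.** Two labels can certify superiority to a panel of any size.
- **No model of the response states is needed.** The conditions concern only the classifier's outputs.
- **Large equivalences should be reported as intervals.** With far fewer than $\sqrt m$ labels per item, a factor of about $3.383$ can be unavoidable.
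- **The cost is paid in items.** With two labels each, order $m^2$ items are needed.

## Appendix A. The Local Gaussian Problem

For a square-integrable random vector $Z\in\mathbb R^d$, let $\mathrm{mmse}(Z)=\mathbb E|Z-\mathbb E[Z\mid Z+N]|^2$, where $N$ is an independent standard Gaussian. Define

$$V_d(\kappa)=\sup_W\inf_Z\frac1d\Bigl[\mathrm{mmse}(Z)+\kappa\,\mathbb E|Z-W|^2\Bigr].$$

The supremum is over square-integrable laws for $W$, and the infimum is over square-integrable $Z$ jointly distributed with $W$. Here $W$ stands for the classifier output and $Z$ for the response state.

**Lemma 10 (Gaussian Bounds).**

(a) $V_d(\kappa)\ge\min_{0\le u\le1}\bigl[u^2+\kappa\frac{1-u}{1+u}\bigr]$. In particular, $V_d(1+\gamma)\ge(2+\gamma)\gamma$ and $V_d(4)\ge1$.

(b) $V_1(1)\ge1$.

*Proof of (a).* Take $W\sim\mathcal N(0,L^2I)$, and write $\mathrm{mmse}(Z)=du^2$ with $u\in[0,1]$. Let $X_t=Z+B_t$, where $B$ is an independent standard Brownian motion. Let $w(t)$ be the quadratic Wasserstein distance between the laws of $X_t$ and $W$, divided by $\sqrt d$. Write $h$ for differential entropy.

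We use the dimensional evolution variational inequality for the heat flow (Erbar, Kuwada and Sturm, 2015, Theorem 3.17, for $\mathbb R^d$ with curvature $0$ and dimension $d$). In our time scale, it says that $w^2$ is locally absolutely continuous for $t>0$ and that, almost everywhere,

$$\frac{\mathrm d}{\mathrm dt}\,w(t)^2\le1-e^{(h(W)-h(X_t))/d}.\tag{3}$$

For $0<t<1$, $X_t$ equals $(1-t)Z+tX_1$ plus a Gaussian of covariance $t(1-t)I$ that is independent of $(Z,X_1)$. So $X_t$ can be estimated from $X_1$ with mean squared error $d[(1-t)^2u^2+t(1-t)]$. Since Gaussians maximize entropy,

$$h(X_t)-h(X_1)=h(X_t\mid X_1)-h(X_1\mid X_t)\le\frac d2\log\bigl(t+(1-t)u^2\bigr).$$

Also $\mathbb E|X_1|^2\le d(L+w(1))^2$, so for the same reason

$$\rho:=e^{(h(W)-h(X_1))/d}\ge\frac{L}{L+w(1)}\ge1-\frac{w(1)}L .$$

Integrate (3) over $(0,1)$, using continuity of $w$ at $0$ and $\int_0^1(t+(1-t)u^2)^{-1/2}\,\mathrm dt=2/(1+u)$. This gives

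$$\frac{\mathbb E|Z-W|^2}d\ge w(0)^2\ge w(1)^2-1+\frac{2\rho}{1+u}\ge\frac{1-u}{1+u}+w(1)^2-\frac{2w(1)}L\ge\frac{1-u}{1+u}-\frac1{L^2}.$$

Letting $L\to\infty$ proves the general bound.

The function being minimized is convex, and it is stationary where $u(1+u)^2=\kappa$. For $\kappa=4$ this is $u=1$, with value $1$. For $\kappa=1+\gamma$ it is $u=u_0$. There $(1-u_0)/(1+u_0)=\gamma$, so the value is $(2+\gamma)\gamma$. ∎

*Proof of (b).* Take $W$ uniform on $[0,L)$, and put $a=\mathbb E(Z-W)^2$. We may assume $a\le1$. Define the measure

$$M=L\sum_{j\in\mathbb Z}\mathrm{Law}(W+jL,\,Z+jL).$$

Its first marginal is Lebesgue measure, and its second marginal $\mu$ is $L$-periodic. Let $p$ be the convolution of $\mu$ with the standard Gaussian density. It is smooth, positive and periodic. Norms and inner products below are averages over one period.

*Step 1: transport.* Let $H_+(y)=M\{(w,z):w\le y<z\}$ and $H_-(y)=M\{(w,z):z\le y<w\}$. Since the first marginal has density one,

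$$\int(y-w)\mathbf 1\{w\le y<z\}\,\mathrm dM\ge H_+(y)^2/2 .$$

Averaging over $y$ gives $\|H_+\|^2\le\mathbb E(Z-W)_+^2$, and similarly for $H_-$. Thus $H=H_--H_+$ satisfies $\|H\|^2\le a$. Integrating against test functions shows that $H'=\mu-1$ as distributions.

*Step 2: Fisher information.* Put $v=(p')^2/p$ and $\mathcal J=\langle v,1\rangle$. The values $p(y)$, $p'(y)$ and $p''(y)+p(y)$ are the integrals of $1$, $z-y$ and $(z-y)^2$ against one positive measure. So $v\le p''+p$ by Cauchy–Schwarz.

Integration by parts gives $\langle v,p''\rangle=\frac13\|v\|^2$. Multiplying $v\le p''+p$ by $v$ and averaging therefore gives $\|v\|^2\le\frac32\|p'\|^2$. With $R=p''+2(p-1)$,

$$\begin{aligned}\mathcal J&=\|p'\|^2+\langle v,1-p\rangle=\|p'\|^2+\tfrac16\|v\|^2-\tfrac12\langle v,R\rangle\\&\le\|p'\|^2+\tfrac13\|v\|^2+\tfrac38\|R\|^2\\&\le\tfrac32\|p'\|^2+\tfrac38\|R\|^2=\tfrac38\|p''\|^2+\tfrac32\|p-1\|^2 .\end{aligned}$$

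By Parseval's identity, the last expression is $\sum_\omega\frac38\omega^2(\omega^4+4)e^{-\omega^2}|\hat H(\omega)|^2$. The derivative of $z(z^2+4)e^{-z}$ is $-(z-2)(z^2-z+2)e^{-z}$, so the multiplier is at most $6/e^2<1$. Hence $\mathcal J\le a$.

*Step 3: removing periodicity.* Let $X=Z+N$. Every bounded periodic function $f$ satisfies

$$\mathbb E(N-f(X))^2=1+2\langle f,p'\rangle+\langle f^2,p\rangle\ge1-\mathcal J\ge1-a .$$

Take $f(y)=\mathbb E[N\mid X=y]$ on $[0,L)$, clip it to $[-b,b]$, and extend it periodically. Since $\mathbb E(N-\mathbb E[N\mid X])^2=\mathrm{mmse}(Z)$, Minkowski's inequality gives

$$\sqrt{1-a}\le\sqrt{\mathrm{mmse}(Z)}+\sqrt{\mathbb E(|N|-b)_+^2}+2b\sqrt{\Pr[X\notin[0,L)]}.$$

If $X\notin[0,L)$, then either $W$ is within $\sqrt L$ of an endpoint or $|X-W|\ge\sqrt L$. The probability is thus at most $2/\sqrt L+2/L$, uniformly in $Z$. Let $L\to\infty$ and then $b\to\infty$. ∎

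## Appendix B. Proof of Theorem 5

For $\kappa>0$, call $\Phi:\Delta\times\Delta^\circ\to[0,\infty)$ a *$\kappa$-penalty* if it is continuous, is positive when $s\ne c$, and satisfies $\Phi(s,c)=(\kappa/2+o(1))\chi^2(s\|c)$ whenever $s$ and $c$ tend to a common interior point.

**Lemma 11 (From Gaussians to Labels).** If $\nu$ has a density and $\Phi$ is a $\kappa$-penalty, then

$$\liminf_{m\to\infty}\ \inf\ 2m\bigl[D(m)+\mathbb E\,\Phi(S,C)\bigr]\ge d\,V_d(\kappa),$$

where the infimum is over populations with output distribution $\nu$.

*Proof.* Mixing a combiner's output with a little of the uniform distribution raises its loss arbitrarily little. So consider any sequence of combiners with outputs in $\Delta^\circ$. Their excess losses $r_m(s)$ are continuous in $s$. Define

$$Q_m(c)=2m\min_{s\in\Delta}\,[r_m(s)+\Phi(s,c)]$$

for $c\in\Delta^\circ$, and $Q_m=\infty$ elsewhere in the affine hull of $\Delta$. Every population satisfies $2m\,\mathbb E[r_m(S)+\Phi(S,C)]\ge\int Q_m\,\mathrm d\nu$, so it suffices to bound this integral. Fix a law for $W$.

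*Step 1: localization.* Choose linear maps $A(c)$ from $\mathbb R^d$ onto the vectors with coordinate sum zero, smooth in $c\in\Delta^\circ$, such that $\sum_\ell(A(c)z)_\ell^2/c_\ell=|z|^2$. Put $s_{m,c}(z)=c+A(c)z/\sqrt m$.

For fixed $z$, the maps $c\mapsto s_{m,c}(z)$ converge to the identity in $C^1$ on compact subsets of $\Delta^\circ$. By change of variables, they move any continuous, compactly supported density by $o(1)$ in total variation. By $L^1$ approximation, the same holds for $\nu$. So if $C\sim\nu$ is independent of $W$, the law of $s_{m,C}(W)$ is within total variation $\delta_m\to0$ of $\nu$.

Choose $B_m\to\infty$ with $B_m\delta_m\to0$. Then

$$\int Q_m\,\mathrm d\nu\ge\int\mathbb E\min\{B_m,Q_m(s_{m,c}(W))\}\,\mathrm d\nu(c)-o(1).$$

Fix $c$, write $s_m=s_{m,c}$, and let $\lambda$ be the lower limit of the integrand. By Fatou's lemma, it suffices to find $Z$ with $\lambda\ge\mathrm{mmse}(Z)+\kappa\,\mathbb E|Z-W|^2$. We may assume that $\lambda$ is finite and pass to a subsequence attaining it.

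*Step 2: the penalty.* By Markov's inequality, the event $E_m=\{Q_m(s_m(W))<B_m\}$ has probability tending to one. On $E_m$, let $s_m(Z_m)$ be a measurable choice of minimizer in the definition of $Q_m(s_m(W))$. Elsewhere put $Z_m=W$. Then

$$\lambda+o(1)\ge\mathbb E\bigl[\mathbf 1_{E_m}2m\,r_m(s_m(Z_m))\bigr]+\mathbb E\bigl[\mathbf 1_{E_m}2m\,\Phi(s_m(Z_m),s_m(W))\bigr].\tag{4}$$

By compactness, $\Phi(s,c')$ is at least a positive constant times $\|s-c'\|_2^2$ for all $s\in\Delta$ and all $c'$ near $c$. Hence $(W,Z_m)$ is tight. Along a further subsequence it converges in law to some $(W,Z)$.

Now $2m\Phi(s_m(z),s_m(w))\to\kappa|z-w|^2$ locally uniformly. By Skorokhod's representation and Fatou's lemma, the second term of (4) has lower limit at least $\kappa\,\mathbb E|Z-W|^2$. In particular, $Z$ is square-integrable.

*Step 3: the panel's loss.* Let $\pi_m$ be the law of $Z_m$ restricted to $E_m$. It converges weakly to the law $\pi$ of $Z$.

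Draw $m$ labels from $c$, and write their frequency vector as $s_m(\xi_m)$. By the central limit theorem, $\xi_m$ converges in law to $N$. The likelihood ratio of state $s_m(z)$ to state $c$ is $\Lambda_m(z,\xi_m)$, where

$$\Lambda_m(z,\xi)=\prod_\ell\bigl(s_m(z)_\ell/c_\ell\bigr)^{m\,s_m(\xi)_\ell}\longrightarrow\Lambda(z,\xi)=e^{\langle z,\xi\rangle-|z|^2/2}$$

locally uniformly. The first term of (4) is therefore at least $\mathbb E\,G_m(\xi_m)$, where

$$G_m(\xi)=\inf_{t:\,s_m(t)\in\Delta^\circ}\int\Lambda_m(z,\xi)\,2m\,\mathrm{KL}\bigl(s_m(z)\|s_m(t)\bigr)\,\mathrm d\pi_m(z).$$

For any deterministic sequence of attainable values $\xi_m\to\xi$, we claim that

$$\liminf G_m(\xi_m)\ge G(\xi):=\inf_t\int\Lambda(z,\xi)\,|z-t|^2\,\mathrm d\pi(z).$$

To see this, take near-minimizers $t_m$. Along a subsequence with $|t_m|\to\infty$, the integral diverges, by the first inequality of (1) and tightness of $\pi_m$. Along a subsequence with $t_m\to t$, the integrands are nonnegative and converge locally uniformly to $\Lambda(z,\xi)|z-t|^2$, so weak convergence gives the claim.

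A last use of Skorokhod and Fatou gives $\liminf\mathbb E\,G_m(\xi_m)\ge\mathbb E\,G(N)=\mathrm{mmse}(Z)$. ∎

*Proof of Theorem 5.* Take $\kappa=1$ if $d=1$, and $\kappa=1+\gamma$ otherwise. By Lemma 10, $V_d(\kappa)\ge(1+\kappa)g_d$. By (1) and Taylor expansion, both $\frac{1+\kappa}2\chi^2-\mathrm{KL}$ and $\kappa\,\mathrm{KL}$ are $\kappa$-penalties. Lemma 11 then gives, uniformly over populations as $m\to\infty$,

$$D(m)-\varepsilon\ge\frac{1+\kappa}2\Bigl[(g_d-o(1))\frac dm-x\Bigr],\qquad D(m)-\varepsilon\ge(1+\kappa)\Bigl[(g_d-o(1))\frac d{2m}-\varepsilon\Bigr].$$

These prove (a) and the lower bound in (b). The upper bound in (b) follows from (2).

For (c), inequality (1) gives $\varepsilon\ge\beta x/2$, which with (b) proves the first assertion. Next, Taylor's formula gives

$$\mathrm{KL}(s\|c)=\sum_\ell(s_\ell-c_\ell)^2\,\psi(s_\ell,c_\ell),\qquad\psi(a,b)=\int_0^1\frac{1-t}{(1-t)b+ta}\,\mathrm dt.\tag{5}$$

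On $[0,1]\times[\beta,1]$, the function $\psi$ is continuous and at least $1/2$. By Weierstrass's theorem, some polynomial lies between $\psi$ and $(1+\eta)\psi$ there. Substituting it in (5) gives a polynomial in $(s,c)$ whose degree $k$ in $s$ depends only on $\beta$ and $\eta$. Replace each power $s_\ell^j$ by $\mathbf 1\{Y_1=\dots=Y_j=\ell\}$ to obtain the statistic. ∎

## Appendix C. Proofs for Section 4.3

The first lemma uses a standard duality and reweighting argument for matching moments, as in Wu and Yang (2016).

**Lemma 12 (Hiding a Displacement).** For $k\ge2$ and $L>2$, there are random variables $T,T'$, bounded in absolute value by $L^2k$, such that

$$\mathbb ET^2=1,\qquad\mathbb ET^i=\mathbb E(T')^i\ \ (2\le i\le k),\qquad\Pr[T=1]\ge1-\frac2L,\qquad\Pr[T'=0]\ge1-\frac1{L^2}.$$

*Proof.* Let $\mathcal I=[-L^2k,L^2k]$ and $E=\{t\in\mathcal I:|t|\ge L\}$. For a polynomial $p$ of degree at most $k$, Bernstein's inequality gives $|p'|\le2L^{-2}\sup_{\mathcal I}|p|$ on $[-L,L]$. Hence $\sup_{\mathcal I}|p|\le\sup_E|p|+(2/L)\sup_{\mathcal I}|p|$, and so $|p(1)|\le(1-2/L)^{-1}\sup_E|p|$.

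By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $E$, of total variation at most $(1-2/L)^{-1}$, with $\int p\,\mathrm d\sigma=p(1)$ for all such $p$. Put $a=\sigma_+(E)=1+\sigma_-(E)$. The probability measures $(\delta_1+\sigma_-)/a$ and $\sigma_+/a$ share their first $k$ moments. Multiply each by $t^{-2}$ and place the missing mass at zero. The results are the laws of $T$ and $T'$. ∎

*Proof of Theorem 6.* Here $o(1)$ denotes a quantity that vanishes when first $m\to\infty$ and then $d\to\infty$.

*Step 1: geometry.* Put $K=d+1$, and give the affine hull of $\Delta$ the norm $|v|^2=mK\sum_\ell v_\ell^2$. Let $R_a=\{c\in\Delta:|Kc_\ell-1|\le a/d\text{ for all }\ell\}$, and let $\nu$ be uniform on $R_1$. By (5), for $s,c\in R_4$,

$$m\chi^2(s\|c)=(1+O(1/d))|s-c|^2,\qquad2m\,\mathrm{KL}(s\|c)=(1+O(1/d))|s-c|^2.\tag{6}$$

Put $b=(1+\eta)/(1-\gamma)$. Let $\Pi$ be a homogeneous Poisson process on the affine hull, with one expected point in a ball of radius $\sqrt{bd}$. For an output $c$, let $Z_1,\dots,Z_J$ be the $J=\lceil\log d\rceil$ points of $\Pi$ nearest to $c$, and let $\bar Z$ be their mean. Call $c$ *regular* if

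$$\bigl|\langle Z_i-c,Z_j-c\rangle-bd\,\mathbf 1\{i=j\}\bigr|\le d^{3/4}\quad\text{for all }i,j\le J.$$

Each $c$ is regular with probability $1-o(1)$. Indeed, the numbers $(|Z_j-c|^2/(bd))^{d/2}$ are the first arrival times of a unit Poisson process, so with high probability they lie in $[1/d,d]$. The directions are independent and uniform, so their inner products have variance $1/d$, and Chebyshev's inequality applies.

For regular $c$ we have $|\bar Z-c|^2=o(d)$. Set $v_j(c)=(1-u_0)(Z_j-\bar Z)$ if $c$ is regular, and $v_j(c)=0$ otherwise. Then $\sum_jv_j(c)=0$, and for regular $c$,

$$|v_j(c)|^2=\bigl((1-u_0)^2b+o(1)\bigr)d=\bigl((1+\eta)\gamma+o(1)\bigr)d.\tag{7}$$

*Step 2: the populations.* Choose $L_m\to\infty$ with $L_m^2k_m=o(\sqrt m)$, and take $T,T'$ from Lemma 12. Let $I$ be uniform on $\{1,\dots,J\}$, with $\Pi,C,I,T,T'$ independent. For each realization of $\Pi$, define

$$P:\ S=C+T\,v_I(C),\qquad\qquad P':\ S=C+T'\,v_I(C).$$

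In the original coordinates the displacements tend to zero uniformly, so $S\in R_2$ for large $m$. Both populations are calibrated, because $\sum_jv_j=0$.

The probability of any sequence of $k_m$ labels at state $c+tv_j$ is a polynomial in $t$ of degree at most $k_m$. Its linear term vanishes on averaging over $j$. The remaining moments of $T$ and $T'$ agree, so the two laws of $(C,Y_{1:k_m})$ agree.

By (6) and (7), for every $\Pi$ and in both populations, $mx$ and $2m\varepsilon$ are at most $((1+\eta)\gamma+o(1))d$. Since $(1+\eta)\gamma<\gamma+\eta$, the bound on $x$ follows. Averaging over $\Pi$ also gives

$$\mathbb E_\Pi[2m\varepsilon]=\bigl((1+\eta)\gamma+o(1)\bigr)d.\tag{8}$$

*Step 3: panels are weak in $P'$.* Let $D_0$ be the panel's excess loss in the population $S=C$. Lemmas 10(a) and 11, with $\Phi=4\,\mathrm{KL}$, give $\liminf_{t\to\infty} 2tD_0(t)\ge d$. In $P'$ we have $D(t)\ge\Pr[T'=0]\,D_0(t)$. For $t=\lceil m/(\gamma+\eta)\rceil$ this exceeds $\varepsilon$. So $\mathrm{REQ}(P')>t$ for every $\Pi$.

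*Step 4: panels are strong in $P$.* Let $X$ be the frequency vector of $m$ labels, and put $r^2=(b-\eta/2)d$. Consider the following combiner.

- If $X\notin R_3$, output the uniform distribution.
- Otherwise, if exactly one point $Z$ of $\Pi$ is within distance $r$ of $X$, output $\hat S=Z+\gamma(X-Z)$.
- In all other cases, output $\hat S=X$.

The first case has bounded loss and probability exponentially small in $m$, so it can be ignored. In the other cases $|\hat S-X|\le r$, so $\hat S\in R_4$ for large $m$.

Given $(\Pi,C,I,T)$, the noise $N=X-S$ has mean zero. In our norm, its covariance has all eigenvalues $1+O(1/d)$. As $m\to\infty$, its moments up to order four approach those of a Gaussian, uniformly over $S\in R_2$. Hence $\mathbb E|N|^4=O(d^2)$. Moreover, with probability $1-o(1)$, we have $|N|^2=(1+o(1))d$ and $\langle N,Z_j-C\rangle=o(d)$ for all $j\le J$.

With probability $1-o(1)$, also $T=1$ and $C$ is regular. Then $S-Z_I=-u_0(Z_I-C)+(1-u_0)(C-\bar Z)$, and therefore

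$$|X-Z_I|^2=(\gamma b+1+o(1))d=(b-\eta+o(1))d<r^2 .$$

For every other $j\le J$,

$$|X-Z_j|^2=\bigl((1-u_0)^2b+b+1+o(1)\bigr)d>r^2 .$$

Given $C$ and its $J$ nearest points, the rest of $\Pi$ is a Poisson process outside a ball, independent of $X$. The expected number of its points within distance $r$ of $X$ is at most $(r^2/(bd))^{d/2}=o(1)$.

So with probability $1-o(1)$ the combiner selects $Z_I$. Then $\hat S-S=\gamma N-(1-\gamma)(S-Z_I)$, and

$$\frac{|\hat S-S|^2}d=\gamma^2+(1-\gamma)^2\gamma b+o(1)=(1+\eta)\gamma-\eta\gamma^2+o(1).$$

Since $|\hat S-S|\le r+|N|$, the fourth-moment bound shows that the same estimate holds in expectation. By (6) and (8),

$$\mathbb E_\Pi\bigl[2m(\varepsilon-D(m))\bigr]\ge(\eta\gamma^2-o(1))\,d>0 .$$

Some realization of $\Pi$ therefore has $D(m)<\varepsilon$, and hence $\mathrm{REQ}(P)\le m$. ∎

*Proof of Claim 7.* The law of $(C,Y_1)$ determines the classifier's cross-entropy, so it suffices to determine the best panel's. Restrict to combiners that are mixed with the uniform distribution at weight $m^{-3}$. This changes the optimum by $O(m^{-3})$.

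Put $M=m+1$. The cross-entropy of such a combiner is $\mathbb E\,p(S)$, where $p(s)=\mathbb E[f(Y_{1:M})\mid S=s]$ and $|f|=O(\log m)$.

Give $\Delta$ the uniform measure, and give label sequences the induced law. The map $f\mapsto p$, composed with its adjoint, is the Bernstein–Durrmeyer operator. Its eigenvalue on orthogonal polynomials of degree $j$ is $\prod_{i=0}^{j-1}\frac{M-i}{M+d+1+i}$ (Derriennic, 1985). For $j>k$ this is at most $e^{-k^2/(2M)}$. So $p$ is within $O(e^{-k^2/(4M)}\log m)$, in $L^2$, of its projection onto polynomials of degree at most $k$.

By Nikolskii's inequality, a polynomial of degree at most $M$ on $\Delta$ has supremum norm at most $O(M^d)$ times its $L^2$ norm. For a large enough $A$, the approximation error is therefore $O(m^{-3})$ uniformly on $\Delta$. The mean of the projection is determined by the law of $Y_{1:k}$. Taking the infimum over combiners completes the proof. ∎

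## Appendix D. Proof of Claim 8

*Part (a).* For one item, let $\zeta_i$ be the vector with coordinates $(\mathbf 1\{Y_i=\ell\}-C_\ell)/\sqrt{C_\ell}$. The item's contribution $U$ to $\hat x$ is the average of $\langle\zeta_i,\zeta_j\rangle$ over $i<j$.

Given $(C,S)$, the $\zeta_i$ are i.i.d. with $\|\zeta_i\|_2^2\le1/\beta$. Their mean has squared norm $z=\chi^2(S\|C)\le1/\beta$. Hoeffding's variance formula for U-statistics gives

$$\mathbb E[U^2\mid C,S]\le z^2+\frac{4(k-2)}{k(k-1)}\cdot\frac z\beta+\frac2{k(k-1)\beta^2}\le\frac{2z}\beta+\frac4{k^2\beta^2}.$$

Thus $\hat x$ has mean $x$ and variance at most $\bigl(2x/\beta+4/(k\beta)^2\bigr)/n$.

A false certificate requires $x\ge t$ and $|\hat x-x|\ge\eta x$. Failing to certify when $x\le(1-2\eta)t$ requires $|\hat x-x|\ge\eta t$. Chebyshev's inequality bounds each probability by $\delta$.

*Part (b).* By (2), for large $m$ every population with $\varepsilon\ge d/m$ has $\mathrm{REQ}\le m$. Its data must then be at total variation distance at least $1/3$ from the data under $S=C$. We use two such populations. Let $e_\ell$ denote the point mass at label $\ell$.

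In the first, $S=e_1$ with probability $d/(\beta m)$, independently of $C$, and $S=C$ otherwise. Since $-\log C_1\ge\beta$, we have $\varepsilon\ge d/m$. The total variation distance is at most $nd/(\beta m)$, so $n\ge\beta m/(3d)$.

In the second, $S=C\pm\sqrt{d/m}\,(e_1-e_2)$ with an independent fair sign. This lies in $\Delta$ for large $m$. By (1), $\varepsilon\ge d/m$, while $z=\chi^2(S\|C)\le2d/(\beta m)$. Given $C$, the likelihood ratio for one item has second moment

$$\tfrac12\bigl[(1+z)^k+(1-z)^k\bigr]\le\cosh(kz)\le e^{k^2z^2/2}.$$

Total variation distance at least $1/3$ requires a second moment of at least $13/9$ for the whole sample. Hence $2nk^2d^2/(\beta m)^2\ge\log(13/9)$. Together, the two bounds give $n\ge a(m+m^2/k^2)$. ∎
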